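# A convergence criterion for the regularized Jacobi algorithm with agent-dependent weights, sharp under moderate loads

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the regularized Jacobi algorithm for finite-dimensional convex problems that have a minimizer, with a differentiable coupling term and separable, possibly nonsmooth, local terms. The agents are divided into groups. A group of $m_G$ agents uses its own weight $c_G$ and needs only the Lipschitz constant $L_G$ of its own partial gradient. Each of its agents is assigned the load $L_G/(L_G+2m_Gc_G)$. We prove that the iterates converge on every such problem if and only if the loads sum to less than 2, in two regimes. In the first, all loads are at most 1/5, except that one agent forming a group alone may have any load. In the second, every group is a single agent, all loads are below 1/2, and the Lipschitz bounds hold on the whole space. For arbitrary loads we give a sufficient condition that contains the theorem of Banjac, Margellos and Goulart, without its coercivity and growth assumptions. An example shows that unequal weights which are safe for all convex quadratics need not, in general, be safe for smooth convex functions.**

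***Index Terms*—Decentralized optimization, Jacobi algorithm, agent-dependent regularization, Lyapunov functions, convergence of iterates.**

## I. Introduction

Many large optimization problems are solved by agents that each control one block of variables and are coupled through a shared cost. In the Jacobi algorithm all agents minimize over their blocks at the same time. This makes the method parallel, but the agents can overshoot together [4]. A remedy, going back to Cohen [2], is to penalize the squared distance to the previous iterate. The question is how large the penalty weights must be.

Consider $m$ agents, a common weight $c$ and a coupling with $L$-Lipschitz gradient. Deori, Margellos and Prandini [3] proved convergence in value for $c$ of order $\sqrt m\,L$, and convergence of the iterates for quadratic couplings. The work closest to ours is that of Banjac, Margellos and Goulart [1]. They proved convergence of the iterates for coercive objectives with power-type growth, provided that

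$$c>\frac{m-1}{2m-1}\sqrt{m-1}\,L. \tag{1}$$

In a decentralized setting it is natural to let agent $i$ choose its own weight $c_i$ from the Lipschitz constant $L_i$ of its own partial gradient. Such constants are standard for coordinate gradient methods [5], [6], and the descent lemma yields the sufficient decrease of the objective when $\sum_iL_i/(2c_i)<2$. That rule ignores the fact that each agent minimizes exactly. Exact minimization is easy to exploit when the coupling is quadratic, since the algorithm is then a proximal gradient method in a fixed metric [3], [9]. The Jacobi-type multiplier methods in [7], [8] also have quadratic couplings. For other couplings the fixed metric is lost.

In this paper we show that, for general convex couplings and in two ranges of weights, the exact condition is

$$\sum_{i}\frac{L_i}{L_i+2c_i}<2 .$$

We prove it in a form that allows groups of agents to share a Lipschitz constant, so that the setting of [1] is the case of one group. One agent may use an arbitrarily small weight, however large its curvature. We know of no earlier necessary and sufficient condition on agent-dependent weights for nonquadratic couplings. We do not determine the exact condition outside the two ranges.

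Near the boundary the objective need not decrease. We therefore construct a convex Lyapunov function of two consecutive iterates, by packing the agents into bins. Energies of two consecutive states are an old idea, used for parallel threshold networks [10] and inertial methods [11]. The sufficient decrease and relative error conditions are those of [12]. To avoid a growth assumption we use a finite-length argument in the tradition of self-contracted curves [13]–[16]. We prove it in full, but it serves here as a tool and we claim no priority for it.

Section II states the results and Section III proves them. Section IV gives rates and Section V concludes. The finite-length argument is in the Appendix.

### Notation

The Euclidean norm is $\|\cdot\|$. A vector $w=(w^1,\dots,w^m)$ has blocks $w^i$, and $w^{-i}$ omits block $i$. We write $w_{[i]}$ for $w$ with all blocks other than $i$ set to zero, and $w_G=\sum_{i\in G}w_{[i]}$. The partial gradients with respect to block $i$ and to the blocks in $G$ are $\nabla_i$ and $\nabla_G$. The effective domain and the subdifferential are denoted by $\operatorname{dom}$ and $\partial$.

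## II. Problem description and main result

### A. Regularized Jacobi algorithm

For $m\ge2$, consider the problem

$$\min_{x\in\mathbb R^n}\ h(x):=f(x)+g(x),\qquad g(x):=\sum_{i=1}^m g_i(x^i). \tag{$\mathcal P$}$$

The agents are partitioned into groups. Group $G$ has $m_G$ members, all of which use the weight $c_G>0$.

**Algorithm 1.** Choose $x_0\in\operatorname{dom}g$. For $k=0,1,\dots$, every agent $i$, belonging to group $G$, computes

$$x_{k+1}^i=\operatorname*{argmin}_{z^i}\big\{f(z^i,x_k^{-i})+g_i(z^i)+c_G\|z^i-x_k^i\|^2\big\}.$$

### B. Statement of the main result

*Assumption 1:*

a) The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable.

b) For each group $G$ there is $L_G>0$ such that $\|\nabla_Gf(x)-\nabla_Gf(y)\|\le L_G\|x-y\|$ whenever $x,y\in\operatorname{dom}g$ differ only in the blocks of $G$.

c) Each $g_i$ is proper, convex and lower semicontinuous.

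d) The function $h$ has a minimizer. Its minimum value is denoted by $h^\star$.

*Definition 1 (Load):* The load of each agent in $G$, and the total load, are

$$\pi_G:=\frac{L_G}{L_G+2m_Gc_G},\qquad \Lambda:=\sum_Gm_G\pi_G .$$

***Theorem 1:*** *Let Assumption 1 hold, together with one of the following:*

*(a) $\pi_G\le1/5$ for every group, with the possible exception of one group consisting of a single agent;*

*(b) every group is a single agent, $\pi_G<1/2$ for all $G$, and Assumption 1b holds for all $x,y\in\mathbb R^n$ that differ only in the blocks of $G$.*

*If $\Lambda<2$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a minimizer of $\mathcal P$.*

*Conversely, for any groups, constants $L_G$ and weights $c_G$ with $\Lambda\ge2$, there is a problem satisfying Assumption 1, with quadratic $f$ and box constraints, on which Algorithm 1 has a cycle of period two.*

Case (a) follows from a statement that places no restriction on the loads.

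***Theorem 2:*** *Let Assumption 1 hold and put*

$$\ell_G:=\max\Big\{m_G\pi_G,\ \frac{2L_G}{5c_G}\Big\}.$$

*For at most one group consisting of a single agent, $\ell_G$ may instead be taken equal to $\pi_G$. If $\sum_G\ell_G<2$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a minimizer of $\mathcal P$.*

Indeed, $m_G\pi_G=(1-\pi_G)L_G/(2c_G)$, so the maximum equals $m_G\pi_G$ when $\pi_G\le1/5$.

With a single group, the condition of Theorem 2 is $c>\max\{\frac15,\frac{m-2}{4m}\}L$. The right-hand side of (1) is at least $L/3$, so Theorem 2 contains [1, Thm. 1]. As a heterogeneous example, take six single-agent groups with $c_i>2L_i$ for $i\ge2$. Then every $c_1>0$ gives convergence, whereas the descent-lemma rule requires $c_1>L_1/4$.

## III. Proof of the main result

The objective itself cannot serve as a Lyapunov function. Take one group of scalar agents, $f(x)=\frac L{2m}\max\{\sum_ix^i-1,0\}^2-2c\sum_ix^i$, and the constraint set $[0,1]^m$. The algorithm maps $0$ to $(1,\dots,1)$, and this increases $h$ whenever $c<(m-1)^2L/(4m^2)$. For $m\ge10$ this range includes weights covered by Theorem 1.

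We will apply the following result, proved in the Appendix, to a function of two consecutive iterates.

***Theorem 3:*** *Let $\Phi$ be a proper convex function on $\mathbb R^N$ that has a minimizer. Let $u_k\in\operatorname{dom}\Phi$ and $\Delta_k:=\|u_k-u_{k-1}\|$. Suppose that there are $\alpha,\beta>0$ such that, for all $k\ge1$,*

$$\Phi(u_k)\le\Phi(u_{k-1})-\alpha\Delta_k^2,\qquad \|W_k\|\le\beta\Delta_k\ \text{ for some }W_k\in\partial\Phi(u_k). \tag{2}$$

*Then $\sum_k\Delta_k<\infty$.*

### A. Normalization

Restrict each block to the affine hull of $\operatorname{dom}g_i$, allowing blocks of dimension zero. Then multiply the variables of group $G$ by $\sqrt{L_G}$ and replace $c_G$ by $c_G/L_G$. The algorithm and the numbers $\pi_G,\ell_G$ are preserved. We may therefore assume that $\operatorname{dom}g$ has nonempty interior and that $L_G=1$.

Let $C$ be the whole space in Theorem 1(b), and $C=\operatorname{dom}g$ otherwise. Put $\|w\|_\Sigma:=\sum_G\|w_G\|$.

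The usual interpolation inequality for smooth convex functions can fail on a proper subset of the space [17]. We use the following substitute, in the spirit of [18].

*Lemma 1:* The gradient $\nabla f$ is Lipschitz on $C$. If $x,y\in C$ and $y-x=\tau u$ with $\tau\ge0$, then for every $v$

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_\Sigma^2, \tag{3}$$

$$\langle\nabla f(y)-\nabla f(x),v\rangle\le\tfrac\tau4\|u+v\|_\Sigma^2. \tag{4}$$

*Proof:* Let $\mathcal H$ be the compact convex set of symmetric matrices $H\succeq0$ with $\langle Hw,w\rangle\le\|w\|_\Sigma^2$ for all $w$. Take $x,y$ in the interior of $C$ and mollify $f$ with a small radius. Along $[x,y]$ the Hessian of the mollified function is positive semidefinite, with diagonal group blocks at most $I$. It lies in $\mathcal H$, by the triangle inequality for the seminorm it defines.

Integrating along the segment and letting the radius tend to zero gives $\nabla f(y)-\nabla f(x)=H(y-x)$ for some $H\in\mathcal H$. Since $\nabla f$ is continuous, this extends to all $x,y\in C$. The Lipschitz property follows, and (3) follows by integration. Finally, (4) follows from $4\langle Hu,v\rangle\le\langle H(u+v),u+v\rangle$. ∎

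### B. Packing the agents into bins

We give each group a *mass* $M_G$ and a *depth* $\theta_G$ such that

$$\sum_GM_G=2,\qquad 0<m_G\theta_G\le M_G,\qquad \varepsilon_G:=2c_GM_G^2-M_G(1-\theta_G)>0. \tag{5}$$

Some single-agent groups are declared *rigid*. For these we take $\theta_G=M_G$, so that $\varepsilon_G>0$ is equivalent to $M_G>\pi_G$.

The masses are distributed over bins. Bin $l$ has a real multiplicity $\nu_l\ge1$ and holds a share $e_{lG}\ge0$ of group $G$, where $\sum_l\nu_le_{lG}=M_G$. A rigid group lies entirely in one bin of multiplicity one. Define

$$b_l:=\sum_Ge_{lG},\qquad \nu:=\sum_l\nu_l,\qquad \kappa:=\frac1{\nu-2}.$$

We call $b_l$ the *level* of bin $l$. Note that $\sum_l\nu_lb_l=2$.

**Case I (Theorem 2).** The exceptional agent, if there is one, is rigid and has a mass $a\in(\pi_G,1]$. If there is none, put $a=0$. Every other group has depth $\theta_G=\min\{\pi_G,1/5\}$ and a mass $M_G>\ell_G$. The masses can be chosen to sum to 2, and (5) holds because $\ell_G=(1-\theta_G)/(2c_G)\ge m_G\theta_G$.

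There are two bins, with

$$b_1=\max\{a,\tfrac25\},\quad \nu_1=1,\qquad b_2=\tfrac25,\quad \nu_2=\frac{2-b_1}{b_2}\in[\tfrac52,4].$$

The rigid agent lies in bin 1. Every other group has shares

$$e_{1G}=\frac{b_1-a}{2-a}M_G,\qquad e_{2G}=\frac{b_2}{2-a}M_G .$$

**Case II (Theorem 1(b)).** All agents are rigid, with masses in $(\pi_G,1/2]$ that sum to less than 2. Bring the sum up to 2 by adding fictitious rigid agents of dimension zero, with masses at most $1/2$ and weights large enough for (5).

Start with one bin per agent, and keep all multiplicities equal to one. While two bins have level below $1/6$, merge them. If one such bin remains, merge it with any other bin. All levels now lie in $[1/6,2/3]$, and at most one exceeds $1/2$. Hence $\nu\ge4$, and if $\nu=4$ every level is at least $1/3$. It follows that

$$\max_lb_l\le(\nu-1)\min_lb_l. \tag{6}$$

In both cases, when $e_{lG}>0$ we define $\Theta_{lG}:=b_l-\theta_G$ if $G$ is rigid. If $G$ is not rigid, then $b_l=b:=2/5$, and we define

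$$\Theta_{lG}:=\frac{b(b-2\theta_G)+m_G\theta_G^2}{b-2\theta_G+e_{lG}}+\frac{M_G-t_Gm_G\theta_G}{2},\qquad t_G:=\frac{\theta_G}{b-\theta_G}\in(0,1]. \tag{7}$$

Terms with $e_{lG}=0$ are omitted from the sums below.

*Lemma 2:* For every group,

$$\kappa\sum_l\nu_le_{lG}\Theta_{lG}\le\mu_G:=\sum_l\nu_le_{lG}(1-b_l).$$

*Proof:* In Case II, $\kappa\Theta_{lG}\le\frac12\cdot\frac23\le1-b_l$. For the rigid agent in Case I, either $b_1=a\le1$ and $\Theta_{1G}=0$, or $b_1=2/5$ and $\kappa=1/3$. The claim holds in both situations.

Let $G$ be nonrigid, and drop its subscript. Let $K$ be the total multiplicity of the bins in which it has a positive share. Then $K=\nu_2$ if $a\ge2/5$, and $K=5$ otherwise. In either case $M\le2K/5$.

Write (7) as $\Theta(e)$. The map $e\mapsto e\Theta(e)$ is concave on $e>0$, so $\sum_l\nu_le_l\Theta(e_l)\le M\,\Theta(M/K)$. Put $\lambda=m_G\theta/M\le1$. At $e=M/K$, the first fraction in (7) is a weighted average of $2/5$ and $K\lambda\theta$. The second is at most $K(1-t\lambda)/5$. Therefore

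$$\Theta(M/K)\le\frac K5+\max\Big\{\frac25,\ \frac{K\lambda}5(5\theta-t)\Big\}=\frac{K+2}5 .$$

Here we used $K\le5$ and $5\theta-t=5\theta(1-5\theta)/(2-5\theta)\le1/4$.

Since $\mu=3M/5$, it remains to check that $\kappa(K+2)\le3$. If $K=\nu_2$, then $\kappa=1/(K-1)$ and the inequality is $K\ge5/2$. If $K=5$, then $\kappa=1/3$. ∎

### C. Two estimates

Define $E_lw:=\sum_G(e_{lG}/M_G)\,w_G$. These maps satisfy $0\preceq E_l\preceq I$ and $\sum_l\nu_lE_l=I$. Set

$$F(x,y):=\kappa\sum_l\nu_l\,f\big(y-E_l(y-x)\big).$$

Fix $x^-,x,y\in\operatorname{dom}g$, and write

$$d=y-x,\quad \sigma=y-x^-,\quad \delta_G=\frac{d_G}{M_G},\quad s_G=\frac{\sigma_G}{M_G},\quad \delta_G^-=s_G-\delta_G,$$

$$z_l=x+E_ld,\qquad V_l=\sum_Ge_{lG}\|\delta_G\|^2 .$$

The points $z_l$ and $y-E_ld$ lie in $\operatorname{dom}g$, because it is a product of convex sets. Let $D$ be the vector with blocks $D^i=\nabla_if(x+d_{[i]})$.

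The first estimate bounds $F$ by data at the points $z_l$.

*Lemma 3:*

$$F(x,y)\le\kappa\sum_l\nu_lf(z_l)+\sum_l\nu_l\big[\langle\nabla f(z_l),E_ld\rangle+(1-b_l)V_l\big].$$

*Proof:* Put $v_l=E_ld/b_l$ and $N_l=V_l/b_l$. By the Cauchy–Schwarz inequality, for all $w_l\ge0$,

$$\Big\|\sum_lw_lv_l\Big\|_\Sigma^2\le\Big(\sum_lw_l\Big)\Big(\sum_lw_lN_l\Big). \tag{8}$$

Define

$$B_l=\langle\nabla f(z_l),v_l\rangle-b_lN_l,\qquad A_l=f(z_l)-b_lB_l-\tfrac12b_l^2N_l .$$

Inequality (3) at $z_l$ gives $f(x+\tau v_l)\le A_l+\tau B_l+\frac12\tau^2N_l$ whenever $x+\tau v_l\in C$.

All the points $x+b_iv_l$ belong to $C$. This is trivial in Case II, and in Case I it follows from $b_2\le b_1\le\nu_2b_2$. Convexity gives $f(x+b_iv_l)\ge f(z_i)+b_i\langle\nabla f(z_i),v_l-v_i\rangle$. Combining the two bounds,

$$\langle\nabla f(z_i),v_l\rangle\le B_l+\frac{b_i}2(N_i+N_l)-\frac{A_i-A_l}{b_i}. \tag{9}$$

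Fix $j$. Then $y-E_jd=x+\sum_lw_{jl}v_l$, where $w_{jl}=\nu_lb_l$ for $l\ne j$ and $w_{jj}=(\nu_j-1)b_j$. These weights sum to $2-b_j$. Choose an index $i=i(j)$ with $w_{ji}\ge b_i$. Apply (3) from $z_i$ to $y-E_jd$. The increment is a nonnegative combination of the $v_l$, so (8) and (9) apply and give

$$f(y-E_jd)\le T_j+\sum_lw_{jl}B_l+\frac{2-b_j}2\sum_lw_{jl}N_l, \tag{10}$$

where

$$T_j:=A_i-\sum_l\frac{w_{jl}}{b_i}(A_i-A_l).$$

We claim that the indices $i(j)$ can be chosen so that $\sum_j\nu_jT_j\le\sum_l\nu_lA_l$.

In Case II, let $i(j)$ maximize $A_i$ over $i\ne j$. By (6), $T_j\le\frac1{\nu-1}\sum_{l\ne j}A_l$, and summation proves the claim.

In Case I, take $i(1)=2$, which gives $T_1=A_2$. If $A_2\ge A_1$, take $i(2)=2$. This is allowed since $\nu_2\ge2$, and $b_1\ge b_2$ gives $T_2\le A_1$. Hence $T_1+\nu_2T_2\le A_2+\nu_2A_1\le A_1+\nu_2A_2$. If $A_1>A_2$, take $i(2)=1$. Since $\nu_2b_2\ge b_1$,

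$$T_1+\nu_2T_2=A_2+\nu_2A_1-(\nu_2-1)\frac{\nu_2b_2}{b_1}(A_1-A_2)\le A_1+\nu_2A_2 .$$

This proves the claim.

Now multiply (10) by $\nu_j$ and sum over $j$, using

$$\sum_j\nu_jw_{jl}=(\nu-1)\nu_lb_l,\qquad \sum_j\nu_j\frac{2-b_j}2w_{jl}=\Big(\nu-2+\frac{b_l}2\Big)\nu_lb_l .$$

By the definition of $A_l$, the result is

$$\sum_j\nu_jf(y-E_jd)\le\sum_l\nu_lf(z_l)+(\nu-2)\sum_l\nu_lb_l(B_l+N_l).$$

Since $b_l(B_l+N_l)=\langle\nabla f(z_l),E_ld\rangle+(1-b_l)V_l$, multiplying by $\kappa$ completes the proof. ∎

The second estimate compares the gradient at $z_l$ with the partial gradients that the agents see.

*Lemma 4:* If $e_{lG}>0$, then

$$\begin{aligned}\langle\nabla f(z_l)-D,\ \delta_G+\kappa s_G\rangle\le{}&\tfrac12V_l+\big(\tfrac{b_l}2-\theta_G\big)\|\delta_G\|^2\\&+\kappa(b_l-\theta_G)\langle\delta_G,s_G\rangle+\tfrac{\kappa^2}2\Theta_{lG}\|s_G\|^2 .\end{aligned}$$

*Proof:* Drop the subscripts $l$ and $G$, and put $r=m_G$. If $G$ is rigid and $b=\theta$, both sides vanish. Otherwise $b>\theta$, and we set

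$$t=\frac\theta{b-\theta},\qquad \omega=\frac{b-2\theta+e}{b-\theta}>0,\qquad v=\delta+\kappa s .$$

For $i\in G$ and $w$ supported on $G$, let $\tilde w_i=rw_{[i]}-w$. These vectors have mean zero over $i\in G$ and mean square $(r-1)\|w\|^2$. Let $q_i=x+r\theta\,\delta_{[i]}$, which lies in $\operatorname{dom}g$ by (5), and let $Q_i=\nabla f(q_i)$.

The left-hand side of the lemma equals $S_1+(1-t)S_2+S_3$, where the indices range over $G$ and

$$\begin{aligned}
S_1&=\frac1r\sum_i\langle\nabla f(z)-Q_i,\ v+t\tilde v_i\rangle,\\
S_2&=-\frac1r\sum_i\langle Q_i,\tilde v_i\rangle=\frac1r\sum_{i<j}\langle Q_j-Q_i,\ v_{[i]}-v_{[j]}\rangle,\\
S_3&=\sum_i\langle Q_i-\nabla f(x+d_{[i]}),\ v_{[i]}\rangle .
\end{aligned}$$

To bound $S_1$, apply (4) with $\tau=b-\theta$ and $u=(z-q_i)/\tau$. Since $q_i=x+\theta\delta+\theta\tilde\delta_i$, the terms in $\tilde\delta_i$ cancel:

$$u+v+t\tilde v_i=X_i+\sum_{H\ne G}\frac{e_H}{b-\theta}\,\delta_H,\qquad X_i:=\omega\delta+\kappa s+t\kappa\tilde s_i .$$

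The numbers $\omega$ and $e_H/(b-\theta)$, $H\neq G$, sum to 2. The Cauchy–Schwarz inequality therefore gives

$$\begin{aligned}
S_1&\le\frac{b-\theta}{2\omega}\cdot\frac1r\sum_i\|X_i\|^2+\frac12\sum_{H\ne G}e_H\|\delta_H\|^2\\
&=\frac V2+\Big(\frac b2-\theta\Big)\|\delta\|^2+\kappa(b-\theta)\langle\delta,s\rangle+\frac{\kappa^2}2\,\frac{b(b-2\theta)+r\theta^2}{b-2\theta+e}\,\|s\|^2 .
\end{aligned}$$

If $G$ is rigid, then $S_2=S_3=0$ and the last fraction equals $b-\theta$, which proves the lemma.

If $G$ is not rigid, then $t\le1$. We have $q_j-q_i=r\theta(\delta_{[j]}-\delta_{[i]})$ and $q_i-x-d_{[i]}=-(M-r\theta)\delta_{[i]}$. Two further applications of (4) give

$$S_2\le\frac{\kappa^2}4(r-1)\theta\|s\|^2,\qquad S_3\le\frac{\kappa^2}4(M-r\theta)\|s\|^2 .$$

Hence $(1-t)S_2+S_3\le\frac{\kappa^2}4(M-tr\theta)\|s\|^2$, which accounts for the second term of (7). ∎

### D. Sufficient decrease and relative error

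Our Lyapunov function is

$$\Phi(x,y):=F(x,y)+\kappa g(x)+(1+\kappa)g(y)+\frac\kappa2\sum_G\frac{\mu_G+\varepsilon_G}{M_G^2}\|(y-x)_G\|^2 .$$

It is convex. Since $\kappa\nu=1+2\kappa$, Jensen's inequality gives

$$\Phi(x,y)\ge(1+2\kappa)\,h\Big(\frac{\kappa x+(1+\kappa)y}{1+2\kappa}\Big),$$

with equality when $x=y$. Thus $(x^\star,x^\star)$ minimizes $\Phi$ for every minimizer $x^\star$ of $h$. From now on $u_k:=(x_k,x_{k+1})$ and $\Delta_k:=\|u_k-u_{k-1}\|$.

*Proposition 1 (Sufficient decrease condition):* If $y$ is obtained from $x$ by one step of Algorithm 1, then

$$\Phi(x,y)\le\Phi(x^-,x)-\sum_G\varepsilon_G\Big(\|\delta_G\|^2+\frac\kappa2\|s_G\|^2\Big). \tag{11}$$

In particular, the first condition in (2) holds for some $\alpha>0$.

*Proof:* We have $x-E_l(x-x^-)=z_l-E_l\sigma$. Convexity gives

$$F(x^-,x)\ge\kappa\sum_l\nu_l\big[f(z_l)-\langle\nabla f(z_l),E_l\sigma\rangle\big].$$

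Subtracting this from Lemma 3,

$$F(x,y)-F(x^-,x)\le\sum_l\nu_l\Big[\sum_Ge_{lG}\langle\nabla f(z_l),\delta_G+\kappa s_G\rangle+(1-b_l)V_l\Big].$$

Insert Lemma 4. The terms in $V_l$ and the terms $\frac{b_l}2\|\delta_G\|^2$ add up to $\sum_l\nu_lV_l=\sum_GM_G\|\delta_G\|^2$. Using Lemma 2 for the terms in $\|s_G\|^2$, we obtain

$$\begin{aligned}F(x,y)-F(x^-,x)\le{}&\langle D,d+\kappa\sigma\rangle+\sum_GM_G(1-\theta_G)\langle\delta_G,\delta_G+\kappa s_G\rangle\\&+\frac\kappa2\sum_G\mu_G\big(\|s_G\|^2-2\langle\delta_G,s_G\rangle\big).\end{aligned} \tag{12}$$

The optimality conditions of the agents state that

$$\xi:=-D-2\sum_Gc_Gd_G\in\partial g(y). \tag{13}$$

The subgradient inequalities at $x$ and at $x^-$ then give

$$\langle D,d+\kappa\sigma\rangle\le g(x)+\kappa g(x^-)-(1+\kappa)g(y)-\sum_G2c_GM_G^2\langle\delta_G,\delta_G+\kappa s_G\rangle .$$

Substitute this into (12). The definition of $\varepsilon_G$ and the identity $2\langle\delta_G,s_G\rangle=\|s_G\|^2+\|\delta_G\|^2-\|\delta_G^-\|^2$ yield (11).

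For the last assertion, take $(x^-,x,y)=(x_{k-1},x_k,x_{k+1})$ and note that $\Delta_k^2=\|\sigma-d\|^2+\|d\|^2\le2\|\sigma\|^2+3\|d\|^2$. ∎

*Proposition 2 (Relative error condition):* The second condition in (2) holds for some $\beta>0$.

*Proof:* Let $\xi_{k+1}$ be the subgradient (13) for the step from $x_k$ to $x_{k+1}$. Put $w_{k+1}:=\nabla f(x_{k+1})+\xi_{k+1}\in\partial h(x_{k+1})$. Since $\nabla f$ is Lipschitz on $\operatorname{dom}g$, there is a constant $C_1$ with

$$\|w_{k+1}\|\le C_1\|x_{k+1}-x_k\|. \tag{14}$$

Write $\Phi(x,y)=\kappa h(x)+(1+\kappa)h(y)+\Psi(x,y)$, where $\Psi$ is the differentiable function formed by the remaining $f$-terms and the quadratic term. Because $\sum_l\nu_lE_l=I$, both $\Psi$ and $\nabla\Psi$ vanish when $x=y$. Moreover, $\nabla\Psi$ is Lipschitz on $\operatorname{dom}g\times\operatorname{dom}g$. On that set, for some $C_2$,

$$|\Psi(x,y)|\le C_2\|y-x\|^2,\qquad\|\nabla\Psi(x,y)\|\le C_2\|y-x\|. \tag{15}$$

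The vector $W_k=(\kappa w_k,(1+\kappa)w_{k+1})+\nabla\Psi(u_k)$ belongs to $\partial\Phi(u_k)$. By (14) and (15), its norm is at most a constant times $\Delta_k$. ∎

Theorem 3 now gives $\sum_k\|x_{k+1}-x_k\|<\infty$, so $x_k$ has a limit $x^\star$. By (14), $w_k\to0$. The graph of $\partial h$ is closed, so $0\in\partial h(x^\star)$. This proves Theorem 2 and the convergence assertion of Theorem 1.

### E. Sharpness

We return to the original scaling and prove the converse in Theorem 1. Take scalar blocks. For $i\in G$, put $\gamma_i=\sqrt{L_G/m_G}$ and $\pi_i=\pi_G$. Let $f(x)=\frac12(\sum_i\gamma_ix^i)^2$, and let $g_i$ be the indicator function of $\{|\gamma_ix^i|\le\pi_i\}$. Assumption 1 holds, with the Lipschitz bounds valid on the whole space.

In the variables $\zeta^i=\gamma_ix^i$, one step of the algorithm projects $\zeta^i-\pi_i\sum_j\zeta^j$ onto $[-\pi_i,\pi_i]$. If $\Lambda\ge2$ and $\zeta_0^i=\pi_i$, then $\zeta_k^i=(-1)^k\pi_i$ for all $k$. This completes the proof of Theorem 1. ∎

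Quadratic couplings are therefore a worst case in both regimes of Theorem 1. There is no general principle to this effect, as the next result shows by allowing unequal weights inside one group.

*Proposition 3:* Let four scalar agents use the weights $(c_1,\dots,c_4)=(0.084,0.084,0.084,1)$. Consider problems satisfying Assumption 1a, c and d, with $\nabla f$ 1-Lipschitz on $\mathbb R^4$. The iterates converge whenever $f$ is quadratic, but for some nonquadratic $f$ they cycle.

*Proof:* Let $f$ be quadratic with Hessian $0\preceq Q\preceq I$, and let $Q_{\mathrm d}$ be the diagonal part of $Q$. The algorithm is the proximal gradient method with unit step in the metric $S=Q_{\mathrm d}+2\operatorname{diag}(c_i)$. It converges if $Q\prec2S$ [9].

For $p=(1,1,1,3)/\sqrt3$, the matrix $pp^\top-\mathbf 1\mathbf 1^\top+2I$ is block diagonal with blocks $2I_3-\frac23\mathbf 1\mathbf 1^\top$ and $4$, so it is positive semidefinite. The Schur product theorem gives

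$$Q-2Q_{\mathrm d}\preceq\operatorname{diag}(p)\,Q\operatorname{diag}(p)\preceq\operatorname{diag}(\tfrac13,\tfrac13,\tfrac13,3)\prec4\operatorname{diag}(c_i),$$

which is the required condition.

For the cycle we use interpolation, as in [20]. By [19], finitely many triples of points, gradients and values come from a convex function with 1-Lipschitz gradient if and only if $|T|\le\Gamma/2$ for every pair $(z,P,\phi)$, $(z',P',\phi')$. Here

$$T=\phi-\phi'-\tfrac12\langle P+P',z-z'\rangle,\qquad\Gamma=\langle P-P',z-z'\rangle-\|P-P'\|^2 .$$

Let $x_0=(\frac12,\frac12,\frac12,\frac1{16})$, and let $z_i$ be $x_0$ with the sign of coordinate $i$ reversed. Prescribe the triples $(\pm z_i,\pm P_i,\phi_i)$, where

$$P_i=(0.168,0.168,0.168,\tfrac1{32}),\quad\phi_i=0\quad(i\le3),$$

$$P_4=(\tfrac13,\tfrac13,\tfrac13,\tfrac14),\qquad\phi_4=\tfrac12\langle P_4+P_1,z_4-z_1\rangle .$$

Up to symmetry the pairs are the following, with $i,j\le3$.

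| Pair | $\lvert T\rvert$ | $\Gamma$ |
|---|---|---|
| $z_i,\ z_j$ | $0$ | $0$ |
| $z_i,\ -z_j$ | $0$ | $>0.001$ |
| $z_4,\ z_i$ | $0$ | $>0.008$ |
| $z_4,\ -z_4$ | $0$ | $>0.35$ |
| $z_4,\ -z_i$ | $<0.068$ | $>0.169$ |

An interpolating $f$ therefore exists, and it satisfies $\nabla_if(\pm z_i)=\pm4c_ix_0^i$. With $g$ the indicator function of $[-1,1]^4$, the agents' optimality conditions give $x_k=(-1)^kx_0$. ∎

## IV. Convergence rate analysis

The Lyapunov function also yields rates. The linear rate below extends [1, Thm. 3] to the present weights, by the same argument applied to $\Phi$.

***Theorem 4:*** *Under the hypotheses that give convergence in Theorem 1 or Theorem 2, $h(x_k)-h^\star=o(1/k)$. Suppose in addition that there are $\gamma,r>0$ with $h(x)-h^\star\ge\gamma\operatorname{dist}(x,\operatorname{argmin}h)^2$ whenever $h(x)<h^\star+r$. Then $h(x_k)$ and $x_k$ converge R-linearly.*

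*Proof:* Put $\varphi_k=\Phi(u_k)-\min\Phi$ and $R_k=\|u_k-(x^\star,x^\star)\|$, so that $R_k\to0$. By (15) and (2),

$$h(x_{k+1})-h^\star\le\varphi_k+C_2\Delta_k^2\le(1+C_2/\alpha)\varphi_{k-1}. \tag{16}$$

We may assume that every $\varphi_k$ is positive. Convexity gives $\varphi_k\le\beta\Delta_kR_k$. Hence $\varphi_k\to0$ and $\varphi_{k-1}-\varphi_k\ge\alpha\varphi_k^2/(\beta R_k)^2$. Distinguishing whether or not $\varphi_{k-1}\ge2\varphi_k$, we find

$$\frac1{\varphi_k}-\frac1{\varphi_{k-1}}\ge\min\Big\{\frac1{\varphi_{k-1}},\frac{\alpha}{2\beta^2R_k^2}\Big\}\to\infty .$$

Thus $k\varphi_k\to0$, and (16) proves the first assertion.

Under quadratic growth, convexity gives $h(x_k)-h^\star\le\|w_k\|^2/\gamma$ for large $k$. By (14) and (15), $\varphi_k\le C_3\Delta_k^2$ for some constant $C_3$. Together with (2) this gives $(1+\alpha/C_3)\varphi_k\le\varphi_{k-1}$. The rates follow from (16) and from $\alpha\Delta_k^2\le\varphi_{k-1}$. ∎

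## V. Conclusion

We gave a convergence criterion for the regularized Jacobi algorithm that uses only each group's own weight and curvature bound. In the two regimes of Theorem 1, the iterates converge on every convex problem satisfying Assumption 1 exactly when the total load is below 2. For other loads this condition remains necessary, and Theorem 2 gives a sufficient one. We do not know how far the bounds $1/5$ and $1/2$ on individual loads can be relaxed.

## Appendix

We prove Theorem 3. The geometric part is the following lemma.

*Lemma 5:* Let $K_0\supseteq K_1\supseteq\cdots$ be convex subsets of $\mathbb R^N$ with a common point $z$. Let $y_j\in K_j$, unit vectors $n_j$ and numbers $\ell_j>0$ satisfy, for some $\epsilon>0$,

$$\|y_{j+1}-y_j\|\le\ell_j,\qquad\langle n_j,y_j-q\rangle\ge\epsilon\ell_j\quad\text{for all }q\in K_{j+1}.$$

Then $\sum_j\ell_j<\infty$.

*Proof:* A *window* is a nonempty finite interval $I$ of indices. Put

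$$\ell(I)=\sum_{j\in I}\ell_j,\qquad K(I)=K_{1+\max I},\qquad \mathcal N(I)=\operatorname{conv}\big(\{0\}\cup\{n_j:j\in I\}\big).$$

Call $I$ *$\gamma$-separated* if there are $j\in I$ and $v\in\mathcal N(I)$ with $\langle v,y_j-q\rangle\ge\gamma\ell(I)$ for all $q\in K(I)$.

*Claim.* For $r=0,\dots,N$ there are $\eta_r\in(0,1)$ and $\gamma_r>0$ with the following property. Every window whose normals $n_j$ lie within distance $\eta_r$ of an $r$-dimensional subspace is $\gamma_r$-separated.

For $r=0$ take $\eta_0=1/2$ and $\gamma_0=1$; there is no such window. For the induction step, put

$$\gamma=\tfrac12\min\{\gamma_{r-1},\epsilon,1\},\qquad\chi=\Big(\frac{\eta_{r-1}}{\sqrt r}\Big)^r,\qquad\varrho=\Big(\frac{\gamma\chi}{16r}\Big)^r,$$

$$\eta_r=\min\Big\{\frac\chi{2\sqrt r},\frac{\gamma\varrho}{32}\Big\},\qquad\gamma_r=\frac{\gamma\varrho}{16}.$$

Call a window *flat* if the case $r-1$ applies to it. Let the normals of $I$ lie within $\eta_r$ of an $r$-dimensional subspace $Y$, and let $\Pi$ be the orthogonal projection onto $Y$.

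Cut $I$, from left to right, into shortest nonflat windows $J_1,J_2,\dots$ and a remainder that is flat or empty. If the remainder carries at least half of $\ell(I)$, then $I$ is $\gamma$-separated and we are done. Otherwise $\sum_s\ell(J_s)\ge\ell(I)/2$.

Each $J_s$ consists of a flat or empty part followed by one index. One of the two carries at least half of $\ell(J_s)$. Hence $J_s$ is $\gamma$-separated, by a point $q_s\in\{y_j:j\in J_s\}$ and a vector $v_s\in\mathcal N(J_s)$.

Since $J_s$ is not flat, it contains $r$ normals, each at distance greater than $\eta_{r-1}$ from the span of the preceding ones. Let $A_s$ be the matrix with these columns. Its singular values are at most $\sqrt r$ and their product is at least $\eta_{r-1}^r$, so each is at least $\chi$. Define

$$U_s=\tfrac12\big(v_s+A_s[0,\tfrac\gamma{2r}]^r\big)\subseteq\mathcal N(I).$$

For $j\in J_s$ and $q\in K(J_s)$ we have $\langle n_j,q_s-q\rangle\ge\langle n_j,q_s-y_j\rangle\ge-\ell(J_s)$. Therefore

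$$\langle v,q_s-q\rangle\ge\tfrac\gamma4\,\ell(J_s)\qquad\text{for all }v\in U_s,\ q\in K(J_s). \tag{17}$$

Since $\|A_s-\Pi A_s\|\le\sqrt r\,\eta_r\le\chi/2$, the set $\Pi U_s$ has $r$-dimensional volume at least $(\gamma\chi/(8r))^r$. It thus occupies at least a fraction $\varrho$ of the unit ball of $Y$. By averaging, some point of that ball belongs to $\Pi U_s$ for a set of indices $s_1<\dots<s_p$ with $\sum_i\ell(J_{s_i})\ge\varrho\,\ell(I)/2$.

Choose $v_i'\in U_{s_i}$ projecting onto that point. Every element of $\mathcal N(I)$ is within $\eta_r$ of $Y$, so these vectors are within $2\eta_r$ of one another. Fix $q\in K(I)$. Apply (17) to $v_i'$ and $q_{s_{i+1}}\in K(J_{s_i})$ for $i<p$, and to $v_p'$ and $q$. Since $\sum_{i<p}\|q_{s_i}-q_{s_{i+1}}\|\le\ell(I)$, summation gives

$$\langle v_p',q_{s_1}-q\rangle\ge\frac{\gamma\varrho}8\ell(I)-2\eta_r\ell(I)\ge\gamma_r\ell(I).$$

This proves the claim. With $r=N$, it shows that every window is $\gamma_N$-separated.

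Suppose now that $\sum_j\ell_j=\infty$. Partition the indices into consecutive windows $I_1,I_2,\dots$ with $\ell(I_s)\ge\|y_0-z\|+\sum_{t<s}\ell(I_t)$. Each $I_s$ contains the index of a point $q_s$ at distance at least $\gamma_N\ell(I_s)$ from $K(I_s)$. The numbers $R_s=\|q_s-z\|$ satisfy $\gamma_N\ell(I_s)\le R_s\le2\ell(I_s)$, so they tend to infinity.

By compactness of the sphere, there are $s<t$ such that $R_s\le R_t$ and the unit vectors along $q_s-z$ and $q_t-z$ differ by less than $\gamma_N/2$. The point $z+(R_s/R_t)(q_t-z)$ lies in $K(I_s)$ by convexity. Its distance from $q_s$ is less than $\gamma_N\ell(I_s)$, a contradiction. ∎

*Proof of Theorem 3:* If some $W_k$ vanishes, then $u_k$ is a minimizer and the sequence is constant from then on. Otherwise every $\Delta_k$ is positive. Call $k$ *good* if $\Delta_{k+1}\ge\Delta_k/2$. If there are finitely many good indices, then $\Delta_k$ eventually decays geometrically and we are done.

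Otherwise, list the good indices as $k_0<k_1<\cdots$, and put

$$y_j=u_{k_j},\quad K_j=\{q:\Phi(q)\le\Phi(y_j)\},\quad n_j=\frac{W_{k_j}}{\|W_{k_j}\|},\quad\ell_j=2\Delta_{k_j+1}.$$

The sets $K_j$ are nested and convex, and they all contain a minimizer of $\Phi$. The steps between consecutive good indices decay geometrically, so

$$\|y_{j+1}-y_j\|\le\sum_{k=k_j+1}^{k_{j+1}}\Delta_k\le\ell_j .$$

For $q\in K_{j+1}$, convexity and (2) give $\langle W_{k_j},y_j-q\rangle\ge\alpha\Delta_{k_j+1}^2$. Also $\|W_{k_j}\|\le2\beta\Delta_{k_j+1}$, since $k_j$ is good. Lemma 5 applies with $\epsilon=\alpha/(4\beta)$, and $\sum_{k>k_0}\Delta_k\le\sum_j\ell_j<\infty$. ∎
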